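\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\rank}{rank}
\newcommand{\rr}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cvd}{\hfill$\blacksquare$\par\medskip}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Learning Model Predictive Control for Linear Systems:\\ From a Strictly Feasible Trajectory to the Constrained Optimum with the Shortest Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Learning Model Predictive Controller (LMPC) is presented that learns the solution of a constrained infinite horizon problem with a prediction horizon that does not depend on the constraints. The system is linear, known and controllable, with controllability index $\nu$. The stage cost is smooth and strongly convex, the constraints are convex, and one strictly feasible trajectory is given. With horizon $\nu+1$, every iteration satisfies the constraints and costs no more than the given trajectory, and the closed loop trajectories converge to the optimal one. The convergence is geometric when the constraints are finitely many smooth convex inequalities that are strict at the equilibrium. Neither linear independence of the active constraints nor strict complementarity is required. The iteration cost is not guaranteed to be monotone. Two examples complete the result. For every such system, with horizon $\nu$ or less, there is a cost for which all controllers that plan into the convex safe set remain arbitrarily suboptimal. For every fixed horizon, there is a planar problem on which the standard LMPC does so.
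\end{abstract}

\section{INTRODUCTION}
Iterative Learning Control improves the execution of a repeated task by using the data of earlier executions, usually in order to track a reference \citep{bristow}. Learning Model Predictive Control (LMPC) needs no reference \citep{lmpc}. It builds the terminal set and the terminal cost of a predictive controller from stored trajectories. For linear systems, \citet{source} replaced the stored states by their convex hull, the convex safe set, so that each input comes from one small convex program. The hope behind this design is that a short horizon, used repeatedly, can deliver the optimal solution of a long task without ever violating a constraint.

This has been established only under conditions on the trajectory to which the controller converges. \citet{lmpc,source} assume that a steady state is reached and that its states are interior to their one-step reachable sets. \citet{licq} treat quadratic costs and polyhedral constraints. They prove that a fixed point is optimal if the Linear Independence Constraint Qualification (LICQ) holds on its segments of $N-1$ steps with fixed end points, where $N$ is the horizon. They also report a simulation in which LICQ fails and the fixed point is suboptimal. LICQ fails on any segment whose inputs are all fully saturated, so this result asks for a horizon longer than the saturated arcs of the task. The exploration scheme of \citet{mm} bounds the regret with respect to the best limiting cost of several LMPCs, which need not be the optimal cost. Overlapping Schwarz methods also solve long problems by short windows \citep{na}, but their iterates need not be feasible trajectories.

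Our objective is to find the shortest horizon with which the optimum can be learned safely, whatever constraints are active and for however long. The answer is $\nu+1$, where $\nu$ is the controllability index. It is at most the state dimension plus one.

The contribution is an LMPC that learns an offset for the constraints along with the trajectory. It solves one convex program per time step, and its plans end in the convex safe set. For a controllable system, a smooth strongly convex cost, closed convex constraints, a strictly feasible first trajectory and $N\ge\nu+1$, we prove:
\emph{(i):} [\emph{safety}] every iteration satisfies the constraints, converges to the equilibrium and costs no more than the first trajectory;
\emph{(ii):} [\emph{global optimality}] the iterations converge to the optimal trajectory;
\emph{(iii):} [\emph{geometric rate}] the error decays geometrically if the constraints are finitely many $C^2$ convex inequalities, strict at the equilibrium.
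We also prove \emph{(iv):} [\emph{sharpness}] no controller that plans into the convex safe set can guarantee \emph{(ii)} with $N\le\nu$, and the standard LMPC cannot guarantee it with any fixed $N$. In exchange, our policy is time-varying, and we do not prove that the cost decreases from each iteration to the next (see Remark~\ref{rem:mono}).

Several ingredients come from optimization. The offsets are scaled augmented Lagrangian multipliers \citep{rock}, moved by a small step after each sweep as in \citet{hong}. Contracting toward an interior point to obtain feasibility is the idea behind radial methods \citep{renegar}, and it is related to adaptive constraint tightening in MPC \citep{gis}. Lemma~\ref{lem:sweep} adapts the subspace correction argument of \citet{xu}. Theorem~\ref{th:rate} uses an error bound of the kind studied by \citet{hager}.

Section 2 states the problem and recalls the convex safe set and its terminal cost. Section 3 gives the controller and proves \emph{(i)}--\emph{(iii)}. Section 4 contains the two examples that prove \emph{(iv)}.

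\section{PROBLEM FORMULATION}
We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\rr^n,\ u_t\in\rr^m,
\end{equation}
with the constraints $z_t=(x_t,u_t)\in\Z=\mathcal X\times\mathcal U$. Every iteration starts at $x_S\neq0$, and the target equilibrium is the origin.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The norm and inner product of square summable sequences in $\rr^{n+m}$ are $\|\cdot\|$ and $\ip\cdot\cdot$. The projection onto a closed convex set $S$ is $\Pi_S$, and its normal cone at $z$ is $\mathcal N_S(z)$. A \emph{trajectory} is a square summable sequence $z=(z_t)_{t\ge0}$ that satisfies \eqref{eq:sys} and $x_0=x_S$. It is \emph{feasible} if it belongs to
\[
\C=\{z\in\ell^2: z_t\in\Z\ \ \forall t\ge0\}.
\]
The differences of trajectories form the closed subspace $\V$ of square summable solutions of \eqref{eq:sys} with $x_0=0$. The problem to be learned is
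\begin{equation}\label{eq:ocp}
J^*=\min\Big\{J(z)=\sum_{t=0}^\infty h(z_t):\ z\text{ is a feasible trajectory}\Big\}.
\end{equation}

\begin{assumption}\label{a1}
The pair $(A,B)$ is controllable and $\rank B=m$. The sets $\mathcal X$ and $\mathcal U$ are closed and convex. The stage cost $h:\rr^{n+m}\to\rr$ is $\mu$-strongly convex, $\nabla h$ is $L$-Lipschitz, and $\min h=h(0)=0$.
\end{assumption}

\begin{assumption}\label{a2}
A trajectory $z^0$ and a number $s>0$ are given such that $\Z$ contains the closed ball of radius $s$ around $z^0_t$ for every $t\ge0$.
\end{assumption}

We call such a trajectory \emph{strictly feasible}. Since $z^0_t\to0$, the set $\Z$ also contains the ball of radius $s$ around the origin. Every sequence of finite cost is square summable, and \eqref{eq:ocp} has a unique solution $z^*$. We denote the closed loop trajectory of iteration $j$ by $z^j$ and its cost by $J^j$. By strong convexity,
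\begin{equation}\label{eq:R}
J(z)\le J^0\quad\Longrightarrow\quad\|z\|\le R:=\sqrt{2J^0/\mu}.
\end{equation}

The controllability index is
\[
\nu=\min\{k:\rank[B,AB,\dots,A^{k-1}B]=n\}\le n.
\]
After a state feedback and invertible changes of the state and input coordinates, \eqref{eq:sys} consists of $m$ chains of unit delays, the longest of length $\nu$ \citep{brun}. In particular we can fix a matrix $K$ with $(A+BK)^\nu=0$.

\subsection{Convex Safe Set}
The convex safe set of \citet{source} is
\[
\CS^j=\Conv\{x^i_t:\ 0\le i\le j,\ t\ge0\}.
\]
We say that a controller \emph{plans into the convex safe set with horizon $N$} if, at every time $t$ of every iteration $j\ge1$, it applies the first input of a sequence of $N$ inputs that steers $x^j_t$ to $\CS^{j-1}$ within the constraints. The sequence may be selected in any way.

\subsection{Terminal Cost}
The barycentric terminal cost $P^j(x)$ is the infimum of $\sum_{i,t}\gamma^i_t\sum_{k\ge t}h(z^i_k)$ over all convex combinations $x=\sum_{i\le j,\,t}\gamma_t^ix_t^i$. It is a convex function on $\CS^j$. The \emph{standard LMPC} plans into the convex safe set and selects the plan that minimizes
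\begin{equation}\label{eq:std}
\sum_{k=t}^{t+N-1}h(z_{k|t})+P^{j-1}(x_{t+N|t}).
\end{equation}
The controller below uses the same interpolation with a different stage cost.

\section{LMPC WITH LEARNED OFFSETS}
The standard LMPC uses up all the slack in the constraints that it can turn into an immediate gain. On a long saturated arc this can leave no room to pass a correction from one end of the arc to the other. We therefore keep a margin from the boundary and let it vanish only as fast as learning proceeds. In the meantime the effect of the constraints is represented by a penalty with learned offsets.

\subsection{LMPC Control Design}
Iteration $j\ge1$ uses a \emph{margin} $\omega_j>0$, a sequence of \emph{offsets} $\lambda^j\in\ell^2$, and a \emph{base trajectory} $\bar z^j\in\Conv\{z^0,\dots,z^{j-1}\}$. Initially
\[
\omega_1=2R/s,\qquad\lambda^1=0,\qquad\bar z^1=z^0.
\]
With a point $z_t$ at time $t$ we associate the \emph{magnified} point
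\begin{equation}\label{eq:mag}
w_t=z^0_t+(1+\omega_j)(z_t-z^0_t).
\end{equation}
Magnification maps trajectories to trajectories. The images of $z^j$, $\bar z^j$ and a predicted point $z_{k|t}$ are written $w^j$, $\bar w^j$ and $w_{k|t}$. The stage cost is evaluated at the magnified point:
\[
\ell^j_t(z_t)=f^j_t(w_t),\qquad f^j_t(w)=h(w)+\frac\rho2\dist(w+\lambda^j_t,\Z)^2 .
\]
Thus the magnified trajectory may violate the constraints slightly while the real one stays inside them.

Let $\mathcal D^j$ be any finite subset of $\Conv\{z^0,\dots,z^{j-1}\}$ that contains $z^0$ and $\bar z^j$. For $\xi\in\mathcal D^j$ let $x_t(\xi)$ be its state at time $t$, and let $Q^j_t(\xi)=\sum_{k\ge t}\ell^j_k(\xi_k)$ be its cost-to-go. At time $t$ the controller solves
\begin{subequations}\label{eq:mpc}
\begin{align}
V_t=\min_{z_{\cdot|t},\,\gamma}\quad&\sum_{k=t}^{t+N-1}\ell^j_k(z_{k|t})+\sum_{\xi\in\mathcal D^j}\gamma_\xi Q^j_{t+N}(\xi)\\
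\text{s.t.}\quad&x_{t|t}=x^j_t,\\
&x_{k+1|t}=Ax_{k|t}+Bu_{k|t},\quad z_{k|t}\in\Z,\quad k=t,\dots,t+N-1,\\
&x_{t+N|t}=\sum_\xi\gamma_\xi x_{t+N}(\xi),\quad\gamma\ge0,\quad\sum_\xi\gamma_\xi=1,\label{eq:term}
\end{align}
\end{subequations}
and applies $u^j_t=u_{t|t}$. From now on $z_{k|t}$, $t\le k<t+N$, denotes the optimal plan. By \eqref{eq:term}, the controller plans into the convex safe set.

Iteration $j$ is \emph{clear} if all the points of all its optimal plans lie in the interior of $\Z$. After a clear iteration we compute the residual
\[
r^j_t=w^j_t-\Pi_\Z(w^j_t+\lambda^j_t)
\]
and set
\begin{equation}\label{eq:up1}
\omega_{j+1}=(1-\eta)\omega_j,\qquad\lambda^{j+1}_t=\Pi_{\{|\lambda|\le s\}}(\lambda^j_t+\alpha r^j_t),\qquad\bar z^{j+1}=z^j.
\end{equation}
After any other iteration we double the margin and retreat toward $z^0$:
\begin{equation}\label{eq:up2}
\omega_{j+1}=2\omega_j,\qquad\lambda^{j+1}=\lambda^j,\qquad\bar z^{j+1}=z^0+\frac{1+\omega_j}{1+2\omega_j}(\bar z^j-z^0).
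\end{equation}
In the second case $\bar w^{j+1}=\bar w^j$.

It remains to choose $\rho$, $\alpha$ and $\eta$. Define
\[
\beta^2=(1+|K|^2)\Big(1+(1+|K|^2)\sum_{k=0}^{\nu-1}|(A+BK)^kB|^2\Big),\qquad
\kappa=\frac{L+\rho}{\mu},\qquad
\vartheta=\frac1{2(1+\kappa^2\beta^2\nu^2)}.
\]

\begin{assumption}\label{a3}
The design parameters satisfy
\[
N\ge\nu+1,\qquad\rho\ge\max\Big\{\mu,\frac{J^0}{s^2}\Big\},\qquad0<\alpha\le\frac{\vartheta}{4\kappa^2},\qquad0<\eta\le\min\Big\{\frac12,\Big(\frac{\vartheta s}{40\kappa^2R}\Big)^2\Big\}.
\]
\end{assumption}

\begin{remark}
These bounds are conservative, but they use no information about $z^*$ or its active constraints. With $\mathcal D^j=\{z^0,\bar z^j\}$ the size of \eqref{eq:mpc} does not grow with $j$. For quadratic $h$ and polyhedral $\Z$ it is a quadratic program, with one auxiliary point of $\Z$ per stage to express the distance.
\end{remark}

\subsection{Recursive feasibility and convergence to the equilibrium}
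The analysis is carried out on the magnified trajectories, with the function
\[
F(w,\lambda)=J(w)+\frac\rho2\dist(w+\lambda,\C)^2 .
\]
It is finite and jointly convex on $\ell^2\times\ell^2$, and $F(w,\lambda^j)=\sum_tf^j_t(w_t)$. Each $f^j_t$ is nonnegative and $\mu$-strongly convex, with a $\kappa\mu$-Lipschitz gradient.

\begin{theorem}\label{th:feas}
Let Assumptions \ref{a1}--\ref{a3} hold, and apply the LMPC \eqref{eq:mpc}--\eqref{eq:up2} to system \eqref{eq:sys}. Then \eqref{eq:mpc} has a solution for all $t\ge0$ and $j\ge1$. Each $z^j$ is a feasible trajectory, so that $z^j_t\to0$ as $t\to\infty$, and $J^j\le J^0$.
\end{theorem}

\pf We use induction on $j$. Suppose that $z^0,\dots,z^{j-1}$ are feasible trajectories, that $\lambda^j\in\ell^2$, and that $|\lambda^j_t|\le s$ for all $t$. Then all members of $\mathcal D^j$ are feasible. The objective of \eqref{eq:mpc} is strongly convex in the plan and linear in $\gamma$. Hence, when the problem is feasible, it has a solution and the optimal plan is unique.

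At $t=0$ one can follow either $\bar z^j$ or $z^0$. Magnification fixes $z^0$, and $z^0_t+\lambda^j_t\in\Z$ by Assumption~\ref{a2}. Therefore
\[
V_0\le\min\{F(\bar w^j,\lambda^j),J^0\}.
\]
Given a solution at time $t$ with weights $\gamma$, extend it by $z_{k|t}=\sum_\xi\gamma_\xi\xi_k$ for $k\ge t+N$. The points $z_{t+1|t},\dots,z_{t+N|t}$, with the same weights, are feasible at time $t+1$. By convexity of $\ell^j_{t+N}$ their cost is at most $V_t-\ell^j_t(z^j_t)$. By strong convexity this cost exceeds $V_{t+1}$ by at least $\frac\mu2\delta_{t+1}^2$, where
\[
\delta_t^2=\sum_{k=t}^{t+N-1}|w_{k|t}-w_{k|t-1}|^2,\qquad t\ge1 .
\]
Summing over time gives, for every $t$,
\begin{equation}\label{eq:desc}
\sum_{k<t}f^j_k(w^j_k)+V_t+\frac\mu2\sum_{k=1}^t\delta_k^2\le\min\{F(\bar w^j,\lambda^j),J^0\}.
\end{equation}
Since $V_t\ge0$, we obtain $J(w^j)\le F(w^j,\lambda^j)\le J^0$. The sequence $z^j$ is a convex combination of $w^j$ and $z^0$, so it is square summable and $J^j\le J^0$. Finally, $0\in\Z$ gives $|r^j_t|\le2|w^j_t|+|\lambda^j_t|$. Hence $\lambda^{j+1}\in\ell^2$, and $|\lambda^{j+1}_t|\le s$ by construction. \cvd

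\subsection{Convergence properties}
Assumptions \ref{a1}--\ref{a3} hold throughout this section. Let $\hat w(\lambda)$ minimize $F(\cdot,\lambda)$ over all trajectories, feasible or not. For a trajectory $w$ put
\[
a(w,\lambda)=\Big(\frac2\mu\big[F(w,\lambda)-F(\hat w(\lambda),\lambda)\big]\Big)^{1/2}.
\]
Since $\nabla_wF(\hat w(\lambda),\lambda)\perp\V$, strong convexity and smoothness give
\begin{equation}\label{eq:a}
\|w-\hat w(\lambda)\|\le a(w,\lambda),\qquad
\mu\,a(w,\lambda)\le\|\Pi_\V\nabla_wF(w,\lambda)\|\le\kappa\mu\,a(w,\lambda).
\end{equation}
We measure the error of the base trajectory and the error due to the offsets by
\[
a_j=a(\bar w^j,\lambda^j),\qquad b_j=\|\hat w(\lambda^j)-z^*\|.
\]
By \eqref{eq:desc}, $a(w^j,\lambda^j)\le a_j$ at every iteration. Moreover $w^j-z^j=\omega_j(z^j-z^0)$, and $\|z^j-z^0\|\le2R$ by \eqref{eq:R}. Hence
\begin{equation}\label{eq:err}
\|w^j-z^*\|\le a_j+b_j,\qquad\|z^j-z^*\|\le a_j+b_j+2R\omega_j .
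\end{equation}

The next three lemmas control $a_j$, $\omega_j$ and $b_j$ in turn. The first is the only place where the length of the horizon matters.

\begin{lemma}\label{lem:sweep}
If iteration $j$ is clear, then
\[
a_{j+1}\le(1-\vartheta)a_j+\kappa\big(\alpha\|r^j\|+2R\eta\omega_j\big).
\]
\end{lemma}

\pf \emph{Step 1: every variation is a sum of short variations.} Let $v=(x_t,u_t)_{t\ge0}\in\V$ and $e_t=u_t-Kx_t$. Let $v^{(t)}\in\V$ be zero before time $t$, apply the input $e_t$ at time $t$, and use the feedback $K$ afterwards. Its state at time $t+1+k$ is $(A+BK)^kBe_t$. Thus $v^{(t)}$ is supported on $[t,t+\nu]$, and its state vanishes at times $t$ and $t+N$. By linearity and the definition of $\beta$,
\[
v=\sum_{t\ge0}v^{(t)},\qquad\sum_{t\ge0}\|v^{(t)}\|^2\le\beta^2\|v\|^2 .
\]
The first series converges in $\ell^2$, because at most $\nu+1$ of its terms are nonzero at any time.

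\emph{Step 2: the iteration contracts the error.} The plan at time $t$ lies in the interior of $\Z$. It therefore stays feasible for \eqref{eq:mpc}, with the same weights, when a small multiple of $v^{(t)}$ of either sign is added. Optimality gives
\[
\sum_{k=t}^{t+\nu}\nabla f^j_k(w_{k|t})^\top v^{(t)}_k=0 .
\]
For $t\le k\le t+\nu$ we have $w^j_k-w_{k|t}=\sum_{l=t+1}^k(w_{k|l}-w_{k|l-1})$. The triangle inequality then yields
\[
\Big(\sum_{k=t}^{t+\nu}|w^j_k-w_{k|t}|^2\Big)^{1/2}\le\sum_{l=t+1}^{t+\nu}\delta_l .
\]
Write $\delta^2=\sum_{l\ge1}\delta_l^2$. The last two displays and the Cauchy--Schwarz inequality give
\[
|\ip{\nabla_wF(w^j,\lambda^j)}{v}|\le\kappa\mu\sum_{t\ge0}\|v^{(t)}\|\sum_{l=t+1}^{t+\nu}\delta_l\le\kappa\mu\beta\nu\,\delta\,\|v\| .
\]
By \eqref{eq:a}, $a(w^j,\lambda^j)\le\kappa\beta\nu\delta$. By \eqref{eq:desc}, $\delta^2\le a_j^2-a(w^j,\lambda^j)^2$. Together these give $a(w^j,\lambda^j)^2\le(1-2\vartheta)a_j^2$, and so
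\begin{equation}\label{eq:contr}
a(w^j,\lambda^j)\le(1-\vartheta)a_j .
\end{equation}

\emph{Step 3: effect of the update.} Take trajectories $w,w'$ and offsets $\lambda,\lambda'$. Put $a=a(w,\lambda)$, $\hat w=\hat w(\lambda)$ and $\Delta=\|w'-w\|+\|\lambda'-\lambda\|$. Smoothness and joint convexity give, respectively,
\begin{align*}
F(w',\lambda')&\le F(w,\lambda)+\ip{\nabla_wF(w,\lambda)}{w'-w}+\ip{\nabla_\lambda F(w,\lambda)}{\lambda'-\lambda}+\tfrac{\kappa\mu}2\Delta^2,\\
F(\hat w(\lambda'),\lambda')&\ge F(\hat w,\lambda)+\ip{\nabla_\lambda F(\hat w,\lambda)}{\lambda'-\lambda}.
\end{align*}
The gradient $\nabla_\lambda F=\rho(I-\Pi_\C)(w+\lambda)$ is $\rho$-Lipschitz in $w$, and $\rho\le\kappa\mu$. Subtracting the two lines and using \eqref{eq:a},
\[
a(w',\lambda')^2\le a^2+2\kappa a\Delta+\kappa\Delta^2\le(a+\kappa\Delta)^2 .
\]
Apply this to $(w^j,\lambda^j)$ and $(\bar w^{j+1},\lambda^{j+1})$. By \eqref{eq:up1}, $\bar w^{j+1}-w^j=-\eta\omega_j(z^j-z^0)$ and $\|\lambda^{j+1}-\lambda^j\|\le\alpha\|r^j\|$. With \eqref{eq:contr} this proves the lemma. \cvd

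A plan can touch the boundary only if the margin is small compared with the current error.

\begin{lemma}\label{lem:touch}
If iteration $j$ is not clear, then $s\omega_j\le\min\{R,a_j+b_j\}$. For every $j$, at least $j/2$ of the first $j$ iterations are clear.
\end{lemma}

\pf Suppose that $w_{k|t}=\zeta+e$ with $\zeta\in\Z$ and $|e|<s\omega_j$. Then
\[
z_{k|t}=\frac{1}{1+\omega_j}\,\zeta+\frac{\omega_j}{1+\omega_j}\Big(z^0_k+\frac e{\omega_j}\Big)
\]
is interior to $\Z$, because the point in parentheses is. So if the iteration is not clear, some planned point has $\dist(w_{k|t},\Z)\ge s\omega_j$.

Let $w$ be the trajectory equal to $w^j_l$ for $l<t$ and to the extended plan $w_{l|t}$ for $l\ge t$. By convexity, $F(w,\lambda^j)\le\sum_{l<t}f^j_l(w^j_l)+V_t$. Then \eqref{eq:desc}, \eqref{eq:R} and \eqref{eq:a} give $\|w\|\le R$ and $\|w-z^*\|\le a_j+b_j$. Since $0\in\Z$ and $z^*_k\in\Z$, the first claim follows.

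In particular the margin never exceeds $2R/s=\omega_1$. If $i$ of the first $j$ iterations are clear, this means that $2^{j-i}(1-\eta)^i\le1$. Since $\eta\le1/2$, we get $j-i\le i$. \cvd

The optimal offsets form the set
\[
\Lambda=\{\lambda\in\mathcal N_\C(z^*):\ \nabla J(z^*)+\rho\lambda\perp\V\}.
\]
The trajectory $z^0$ is an interior point of $\C$ in $\ell^2$. Hence the normal cone of the feasible set $\C\cap(z^0+\V)$ at $z^*$ is $\mathcal N_\C(z^*)+\V^\perp$ by the subdifferential sum rule \citep[Ch.~16]{bc}, and $\Lambda$ is nonempty. For $\lambda^*\in\Lambda$ we have $\lambda^*_t\in\mathcal N_\Z(z^*_t)$, so Assumption~\ref{a2} gives $s|\lambda^*_t|\le\lambda_t^{*\top}(z^*_t-z^0_t)$. Summing over $t$,
\begin{equation}\label{eq:mult}
\sum_t|\lambda^*_t|\le\frac{\ip{\nabla J(z^*)}{z^0-z^*}}{\rho s}\le\frac{J^0-J^*}{\rho s}\le s .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $E_j=\frac{\rho}{\alpha\mu}\dist(\lambda^j,\Lambda)^2$. If iteration $j$ is clear, then
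\[
E_{j+1}\le E_j+2\kappa^2a_j^2-\tfrac12b_j^2-\|r^j\|^2 .
\]
\end{lemma}

\pf We omit the index $j$ on $w$, $\lambda$ and $r$. Fix $\lambda^*\in\Lambda$ and put $e=\|w-z^*\|$. Since $w-r=\Pi_\C(w+\lambda)$,
\begin{equation}\label{eq:normal}
\lambda+r\in\mathcal N_\C(w-r),\qquad\nabla_wF(w,\lambda)=\nabla J(w)+\rho(\lambda+r).
\end{equation}
Normal cones are monotone, so $\ip{\lambda+r-\lambda^*}{w-r-z^*}\ge0$. Using $w-z^*\in\V$, \eqref{eq:a} and strong convexity of $J$,
\begin{align*}
\rho\ip{\lambda+r-\lambda^*}{r}&\le\rho\ip{\lambda+r-\lambda^*}{w-z^*}\\
&=\ip{\nabla_wF(w,\lambda)}{w-z^*}-\ip{\nabla J(w)-\nabla J(z^*)}{w-z^*}\\
&\le\mu(\kappa a_je-e^2)\le\tfrac\mu2(\kappa^2a_j^2-e^2).
\end{align*}
By \eqref{eq:mult}, the projection in \eqref{eq:up1} fixes $\lambda^*$. As $\alpha\le1$,
\[
\|\lambda^{j+1}-\lambda^*\|^2\le\|\lambda+\alpha r-\lambda^*\|^2\le\|\lambda-\lambda^*\|^2+\frac{\alpha\mu}\rho(\kappa^2a_j^2-e^2)-\alpha\|r\|^2 .
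\]
Finally, $b_j\le e+a_j$ gives $e^2\ge\frac12b_j^2-a_j^2$. Multiply by $\rho/(\alpha\mu)$, use $\rho\ge\mu$ and $\kappa\ge1$, and take the infimum over $\lambda^*$. \cvd

\begin{theorem}\label{th:opt}
Let Assumptions \ref{a1}--\ref{a3} hold, and apply the LMPC \eqref{eq:mpc}--\eqref{eq:up2} to system \eqref{eq:sys}. Then
\[
\|z^j-z^*\|\to0,\qquad J^j\to J^*,\qquad\min_{1\le i\le j}J^i-J^*\le\frac{C}{\sqrt j}.
\]
The constant $C$ depends only on $\nu,\beta,\mu,L,s,J^0,\rho,\alpha$ and $\eta$.
\end{theorem}

\pf Let $j_1<j_2<\cdots$ be the clear iterations, and let $j_0=0$. Round $i$ consists of the iterations $j_{i-1}<j\le j_i$. Within a round $\lambda^j$ and $\bar w^j$ are constant, and therefore so are $a_j$, $b_j$ and $E_j$. Let $\sigma_i=\omega_{j_{i-1}+1}$ be the margin at the start of the round, and define
\[
\Phi_i=E_{j_i}+\frac{3\kappa^2}\vartheta a_{j_i}^2+\frac{s^2}{32}\sigma_i^2 .
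\]
We show that $\Phi_i$ decreases. Fix $i$ and write $a,b,r,\omega$ for the values at iteration $j_i$.

We use Lemma~\ref{lem:sweep}, the inequality $((1-\vartheta)a+c)^2\le(1-\vartheta)a^2+c^2/\vartheta$, and Assumption~\ref{a3}. They give
\begin{equation}\label{eq:p1}
\begin{aligned}
\frac{3\kappa^2}\vartheta\big(a_{j_{i+1}}^2-a^2\big)&\le-3\kappa^2a^2+\frac{6\kappa^4}{\vartheta^2}\big(\alpha^2\|r\|^2+4R^2\eta^2\omega^2\big)\\
&\le-3\kappa^2a^2+\frac38\|r\|^2+\frac{s^2\eta}{64}\omega^2 .
\end{aligned}
\end{equation}
If the round has a single iteration, then $\omega=\sigma_i$. Otherwise iteration $j_i-1$ belongs to the round and is not clear, and Lemma~\ref{lem:touch} gives $\omega\le2(a+b)/s$. In both cases $\omega^2\le\sigma_i^2+8(a^2+b^2)/s^2$. Since $\sigma_{i+1}^2\le(1-\eta)\omega^2$,
\begin{equation}\label{eq:p2}
\frac{s^2}{32}\big(\sigma_{i+1}^2-\sigma_i^2\big)\le\frac14(a^2+b^2)-\frac{s^2\eta}{32}\omega^2 .
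\end{equation}
Adding \eqref{eq:p1}, \eqref{eq:p2} and Lemma~\ref{lem:dual},
\begin{equation}\label{eq:lyap}
\Phi_{i+1}\le\Phi_i-D_i,\qquad D_i=\frac14\big(a^2+b^2+\|r\|^2\big)+\frac{s^2\eta}{64}\omega^2 .
\end{equation}
From \eqref{eq:mult} and $a_1\le R$ we obtain
\[
\sum_{i\ge1}D_i\le\Phi_1\le\frac{\rho s^2}{\alpha\mu}+\frac{3\kappa^2R^2}\vartheta+\frac{R^2}8 .
\]
Every iteration $j$ of round $i$ has $\omega_j\le\omega$. Also, $J$ is $LR$-Lipschitz on the ball of radius $R$, which contains $z^j$ and $z^*$. So \eqref{eq:err} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:final}
\|z^j-z^*\|^2\le\Big(8+\frac{256R^2}{s^2\eta}\Big)D_i,\qquad0\le J^j-J^*\le LR\,\|z^j-z^*\| .
\end{equation}
The two limits follow from $D_i\to0$. By Lemma~\ref{lem:touch}, the first $j$ iterations contain at least $j/2$ complete rounds. One of them has $D_i\le2\Phi_1/j$, which gives the last claim. \cvd

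The same controller, with the same parameters, converges geometrically for polyhedra, ellipsoids and their intersections.

\begin{theorem}\label{th:rate}
In the setting of Theorem~\ref{th:opt}, suppose that $\Z=\{z:g_l(z)\le0,\ l=1,\dots,p\}$, where each $g_l:\rr^{n+m}\to\rr$ is convex and $C^2$ and satisfies $g_l(0)<0$. Then there are $C<\infty$ and $\theta\in(0,1)$ such that
\[
\|z^j-z^*\|+(J^j-J^*)\le C\theta^j\qquad\forall j\ge1 .
\]
\end{theorem}

\pf We keep the notation of the previous proof and also write $w=w^{j_i}$ and $\lambda=\lambda^{j_i}$. Let $\varepsilon=a+b+\|r\|$, which tends to zero as $i\to\infty$. The constants in $O(\cdot)$ below do not depend on $i$. We claim that
\begin{equation}\label{eq:eb}
\dist(\lambda,\Lambda)=O(\varepsilon)\quad\text{for all large }i .
\end{equation}

Put $\zeta=w-r$ and $\pi=\lambda+r$. Then $\pi\in\mathcal N_\C(\zeta)$ by \eqref{eq:normal}, and $\|\zeta-z^*\|\le\varepsilon$ by \eqref{eq:err}. Choose $T$ such that $|z^*_t|\le s/2$ for $t\ge T$. For large $i$, both $z^*_t$ and $\zeta_t$ are interior to $\Z$ for all $t\ge T$, so $\pi_t=0$ at these times. For large $i$ and $t<T$, continuity shows that every inequality active at $\zeta_t$ is also active at $z^*_t$.

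Since $g_l(0)<0$, the normal cones of $\Z$ are generated by the gradients of the active inequalities. So $\pi_t=\sum_lc_{t,l}\nabla g_l(\zeta_t)$ with $c_{t,l}\ge0$, where the sum runs over the inequalities active at $\zeta_t$. By convexity,
\[
\sum_lc_{t,l}\,|g_l(0)|\le\pi_t^\top\zeta_t\le(s+\varepsilon)(R+\varepsilon),
\]
so the coefficients are bounded. Define $\tilde\pi_t=\sum_lc_{t,l}\nabla g_l(z^*_t)$ for $t<T$ and $\tilde\pi_t=0$ for $t\ge T$. Then $\tilde\pi\in\mathcal N_\C(z^*)$ and $\|\tilde\pi-\lambda\|=O(\varepsilon)$. By \eqref{eq:normal} and \eqref{eq:a},
\[
\|\Pi_\V(\nabla J(z^*)+\rho\tilde\pi)\|\le\kappa\mu a+L\|w-z^*\|+\rho\|\tilde\pi-\pi\|=O(\varepsilon).
\]

We now use the bound of \citet{hoff}. If $S$ is a polyhedron in a finite dimensional space, $M$ is linear, and $S_0=\{y\in S:My=c\}$ is nonempty, then there is $H$ with $\dist(y,S_0)\le H\|My-c\|$ for all $y\in S$. Here $S=\mathcal N_\C(z^*)$ is a finitely generated cone of sequences supported on $t<T$. With $M=\rho\Pi_\V$ and $c=-\Pi_\V\nabla J(z^*)$ we have $S_0=\Lambda$. Hence $\dist(\tilde\pi,\Lambda)=O(\varepsilon)$, which proves \eqref{eq:eb}.

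From \eqref{eq:eb} and $\sigma_i\le\omega$ we get $\Phi_i=O(D_i)$ for large $i$. By \eqref{eq:lyap}, $\Phi_i$ decays geometrically, and so does $D_i\le\Phi_i$. Iteration $j$ belongs to a round $i\ge j/2$, and \eqref{eq:final} completes the proof. \cvd

\begin{remark}\label{rem:mono}
We have proved $J^j\le J^0$, and not $J^j\le J^{j-1}$. If the plant must have a non-increasing cost, the iterations can be run on the model while the plant repeats the cheapest trajectory found so far. Its cost then obeys the bounds of Theorems \ref{th:opt} and \ref{th:rate}.
\end{remark}

\begin{remark}
During the first steps, a state inequality may hold with equality whatever the input, as in the example of \citet{source}. It can be deleted at those times. The proofs are unchanged if $\Z$ is replaced in this way by larger sets at finitely many times, so Assumption~\ref{a2} is needed only for the remaining inequalities.
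\end{remark}

\section{EXAMPLES: LIMITS OF LEARNING WITH A SHORT HORIZON}
The first example shows that the horizon cannot be reduced. The second shows that the standard LMPC does not have the guarantee of Theorem~\ref{th:opt}.

\subsection{Horizon at most the controllability index}
\begin{theorem}\label{th:short}
Let $(A,B)$ be controllable with $\rank B=m$, and let $M>0$. There are a positive definite quadratic $h$, an initial state and a first trajectory, with $\Z=\rr^{n+m}$, such that every controller that plans into the convex safe set with horizon $N\le\nu$ has $J^j\ge MJ^*$ for all $j$.
\end{theorem}

\pf Use the coordinates $(\tilde x,v)$ in which the system consists of chains of delays, and let the first chain have length $\nu$. Its state at time $t$ is $(y_t,\dots,y_{t+\nu-1})$, and $y_{t+\nu}$ is the first component of $v_t$. Let $e_1$ be the first unit vector of $\rr^m$, and for $\Gamma>0$ take
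\[
h=|\tilde x_t|^2+\Gamma\,\big|v_t+\tfrac12y_te_1\big|^2 .
\]
Let $x_S$ have $y_0=1$ and all other coordinates zero. The first trajectory uses $v\equiv0$, so its state is zero from time $1$ on.

We claim that $y^j_t\ge0$ for all $t$ and $j$. This is true for $j=0$. Suppose that the coordinate $y$ is nonnegative on $\CS^{j-1}$. Since $N\le\nu$, the number $y_{t+N}$ is already a coordinate of $\tilde x_{t+1}$. Its realized value therefore equals the value planned at time $t$, which is nonnegative. The remaining values $y_0,\dots,y_{N-1}$ are coordinates of $x_S$. This proves the claim.

In particular $y^j_\nu\ge0$, so the first stage of every iteration costs at least $\Gamma/4$. The feedback $v_t=-\frac12y_te_1$ has total cost $1+\nu\sum_{k\ge1}4^{-k}=1+\nu/3$. It suffices to take $\Gamma=4M(1+\nu/3)$. \cvd

The double integrator in \citet{source} has $\nu=2$. The same argument shows that with $N=2$ its position can never leave the interval spanned by the first trajectory. This is consistent with Table~2 of that paper, where the runs with $N=2$ end at a distance of $0.1$ or more from the optimum.

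\subsection{The standard LMPC with any fixed horizon}
Consider the planar system with state $x=(p,q)$,
\begin{equation}\label{eq:plane}
x_{t+1}=x_t+u_t,\qquad\mathcal X=\rr^2,\qquad\mathcal U=\{(u',u''):|u'|+|u''|\le1\}.
\end{equation}
Here $\nu=1$, so Theorem~\ref{th:rate} applies with $N=2$.

\begin{theorem}\label{th:std}
For every $N\ge1$ and $M>0$ there are a piecewise quadratic $h$, an initial state and a first trajectory for \eqref{eq:plane} such that Assumptions \ref{a1} and \ref{a2} hold and the standard LMPC with horizon $N$ has $J^j\ge MJ^*$ for all $j$.
\end{theorem}

\pf Take an integer $\Gamma\ge75M$ and put $T=51\Gamma^2N$. With $[c]_+=\max\{c,0\}$, let
\[
h(x,u)=|x|^2+|u|^2+\Gamma\,[p+\Gamma q-T]_+^2,\qquad x_S=(2T,0).
\]
The first trajectory uses $u=(-\frac12,0)$ until it reaches the origin and then stays there. Assumptions \ref{a1} and \ref{a2} hold with $s=1/4$.

We show by induction that the controller never leaves the axis $q=0$. Suppose that all stored trajectories lie on the axis. Then $\CS^{j-1}$ is an interval of the axis that contains the origin, and $P(p)=P^{j-1}(p,0)$ is convex with $P(0)=0$. The coordinate $p$ falls by at most one per step, so a stored cost-to-go from $(p,0)$ is at least $\sum_{k\ge0}[p-k]_+^2\ge[p]_+^3/3$. This bound is convex in $p$, and therefore $P(p)\ge[p]_+^3/3$.

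Consider a feasible plan from $(p,0)$, with states $(p_k,q_k)$ for $0\le k\le N$ and $q_N=0$. Suppose that $d=\sum_k|u''_k|>0$. We construct a plan with a smaller value of \eqref{eq:std}.

If $p\le T-N$, replace every $u''_k$ by zero. The terminal state is unchanged, and the last term of $h$ vanishes along the new plan. The sum of the other terms decreases strictly.

If $p>T-N$, then $p\ge50\Gamma^2N$. Replace $u_k$ by $(u'_k-|u''_k|,0)\in\mathcal U$. The new states lie on the axis between $0$ and $p_k$, and the new terminal state $(p_N-d,0)$ belongs to $\CS^{j-1}$. The terms $|x|^2$ do not increase. The terms $|u|^2$ increase by at most $2d$ in total. Since $|q_k|\le d$ and $[p_k-T]_+\le p$, convexity gives
\[
[p_k-T]_+^2-[p_k+\Gamma q_k-T]_+^2\le2\Gamma pd .
\]
So the last terms of $h$ increase by at most $2\Gamma^2Npd$ in total. On the other hand, convexity of $P$ and $p_N\ge p/2$ give
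\[
P(p_N)-P(p_N-d)\ge\frac{d}{p_N}P(p_N)\ge\frac{p^2d}{12}>(2+2\Gamma^2Np)\,d .
\]
The new plan is again cheaper. Hence every optimal plan stays on the axis, which completes the induction.

On the axis $p_t\ge2T-t$, so $J^j\ge\Gamma\sum_t[T-t]_+^2\ge\Gamma T^3/3$. For comparison, apply $(0,-1)$ for $T/\Gamma$ steps, then $(-1,0)$ for $2T$ steps, and then $(0,1)$ for $T/\Gamma$ steps. This reaches the origin in at most $4T$ steps, with $|x|^2+|u|^2\le6T^2$ throughout. The last term of $h$ is at most $\Gamma T^2$ in the first phase and zero afterwards. Thus $J^*\le25T^3$ and $J^j/J^*\ge\Gamma/75\ge M$. \cvd

\section{CONCLUSIONS}
For a controllable linear system with a smooth strongly convex cost and convex constraints, one strictly feasible trajectory and a horizon of $\nu+1$ steps suffice to learn the infinite horizon optimum safely. The convergence is geometric for finitely many smooth constraints that are strict at the equilibrium, however long the optimum stays on the boundary. No shorter horizon gives this guarantee to a controller that plans into the convex safe set, and no fixed horizon gives it to the standard LMPC. We leave open whether the same rate is possible with a non-increasing cost when all learning iterations are run on the plant, and what can be learned from a first trajectory that is not strictly feasible.

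\end{document}
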